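# Merging Three Masses: A Short Proof of the PN-GAIL Divergence Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive-Negative Generative Adversarial Imitation Learning (PN-GAIL) learns from a mixture of optimal and non-optimal demonstrations. Its main theorem identifies the optimal discriminator and expresses the resulting policy objective as a Jensen-Shannon term, minus two Kullback-Leibler terms, plus an explicit constant. We give a short, self-contained proof. When densities are taken with respect to the sum of the agent and demonstration measures, the optimal discriminator is itself a density. Its optimality follows from $\log t\le t-1$, and the divergence formula is a cancellation among three lines. The proof recovers the exact constant, gives uniqueness of the discriminator, and needs no assumption on supports or entropies.

## 1 Introduction

Generative Adversarial Imitation Learning (GAIL) (Ho & Ermon, 2016) trains a policy against a discriminator that separates the agent's behavior from demonstrations. When some demonstrations are poor, confidence scores can be used to reweight them (Wu et al., 2019). PN-GAIL (Liu et al., 2025) goes further and gives the non-optimal part of the demonstrations the same label as the agent's data.

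The main theoretical result of Liu et al. (2025) is their Theorem 4.3, which describes what the policy minimizes in this game. Their proof finds a stationary point of the discriminator objective and substitutes it back. It then reaches the stated divergences through a chain of seven equalities, inserting logarithms and collecting constants along the way.

We show that this chain can be avoided. The theorem is theirs and our tools are classical, so what we contribute is the proof:

1. We normalize so that the optimal discriminator has no denominator and every entropy is finite.
2. We obtain the divergence formula, including its constant, by observing that its three parts have the same form and cancel.
3. We cover the points where the optimal discriminator equals $0$ or $1$, at which the stationarity argument does not apply.

## 2 Related Work

**Optimal discriminators** Pointwise maximization of the discriminator objective goes back to Goodfellow et al. (2014). Wu et al. (2019) and Wang et al. (2023) prove analogous results for other objectives with imperfect demonstrations. The PN-GAIL objective is the Rumi-SGAN objective of Asokan & Seelamantula (2020), with weights $\eta$ and $1-\eta$ and the labels exchanged. Their Lemma 3.1 therefore contains the discriminator formula, but not the divergence formula. The only earlier proof of the full theorem that we know is Appendix B.4 of Liu et al. (2025).

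**Choice of reference measure** Dominating two measures by their sum is a standard device. Donahue et al. (2017) use it to write the optimal discriminator of a bidirectional GAN as a Radon-Nikodym derivative. We borrow this normalization.

**Entropy and grouping** Lin (1991) writes weighted Jensen-Shannon divergences as differences of entropies. Our cancellation is an instance of the grouping rule of Shannon (1948). Im & Khovanov (2024, Section 4.1) present that rule in the unnormalized form relevant here. These works supply ideas, but the proof invokes none of their results.

## 3 Preliminaries

In this section, we fix the setting, which is that of Liu et al. (2025).

**Imperfect demonstrations** Let $p$ and $p_\theta$ be the probability densities of state-action pairs $x$ under the demonstrations and under the agent policy $\pi_\theta$. They are taken with respect to a common measure $\nu$. Let $r(x)\in[0,1]$ be the measurable confidence score, and let $\eta=\mathbb E_p[r]\in(0,1)$ be the class prior. The optimal and non-optimal densities are

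$$p_{\rm opt}=\frac{rp}{\eta},\qquad p_{\rm non}=\frac{(1-r)p}{1-\eta}.$$

**PN-GAIL** The game is $\min_\theta\max_D V(\pi_\theta,D)$, where

$$V(\pi_\theta,D)=\mathbb E_{p_\theta}[\log D]+\mathbb E_p[r\log(1-D)]+\mathbb E_p[(1-r)\log D].\tag{1}$$

As in the original proof, the discriminator is unrestricted: $D$ ranges over all measurable functions with values in $[0,1]$. We set $\log0=-\infty$, and a logarithm multiplied by a zero coefficient contributes $0$. Every integrand in Eq. (1) is nonpositive, so $V$ is well defined in $[-\infty,0]$.

**Divergences** We write $\mathrm{KL}(f\|g)=\mathbb E_f[\log(f/g)]$ and

$$2\,\mathrm{JSD}(f\|g)=\mathrm{KL}\big(f\,\big\|\,\tfrac{f+g}2\big)+\mathrm{KL}\big(g\,\big\|\,\tfrac{f+g}2\big).$$

## 4 Approach

In this section, we explain the idea and state the theorem. The complete proof is in Appendix A and uses only the definitions of Section 3.

### 4.1 Motivation

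The game involves three masses: the agent's mass $p_\theta$, the optimal mass $u=rp$, and the non-optimal mass $v=(1-r)p$. They can be merged in two orders:

$$(p_\theta+v)+u=p_\theta+(v+u).$$

Merging masses $f$ and $g$ changes the total of $t\log t$ by $(f+g)\log(f+g)-f\log f-g\log g$, and the overall change does not depend on the order. Up to signs and normalizing constants, the four merges are the four quantities in the theorem:

| Order | Merge | Quantity |
|---|---|---|
| Left | $p_\theta$ with $v$ | the two KL terms together |
| Left | $p_\theta+v$ with $u$ | the value at the optimal discriminator |
| Right | $v$ with $u$ | the constant $C$ |
| Right | $p_\theta$ with $v+u$ | the JSD term |

This suggests keeping the two KL terms together, and treating $C$ as a third term of the same kind.

### 4.2 Theoretical Analysis

**Theorem 4.1** (Liu et al., 2025, Theorem 4.3). *For every policy $\pi_\theta$, the objective in Eq. (1) is maximized by*

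$$D^*=\frac{(1-r)p+p_\theta}{p+p_\theta},\tag{2}$$

*uniquely up to a set that is null under both $p$ and $p_\theta$. With $p_1=\big(p_\theta+(1-\eta)p_{\rm non}\big)/(2-\eta)$, the maximum equals*

$$2\,\mathrm{JSD}(p_\theta\|p)-\mathrm{KL}(p_\theta\|p_1)-(1-\eta)\,\mathrm{KL}(p_{\rm non}\|p_1)+C,\tag{3}$$

*where*

$$C=\eta\,\mathbb E_{p_{\rm opt}}\!\Big[\log\frac{\eta p_{\rm opt}}p\Big]+(1-\eta)\,\mathbb E_{p_{\rm non}}\!\Big[\log\frac{(1-\eta)p_{\rm non}}p\Big]+c-2\log2,$$

$$c=\log(2-\eta)-(1-\eta)\log\frac{1-\eta}{2-\eta}.$$

*The constant $C$ does not depend on $\theta$, and optimizing the policy against the optimal discriminator amounts to minimizing Eq. (3).*

The original statement prints the last term of $c$ as $(1-\eta)\log(1-\eta)/(2-\eta)$. Its proof places the quotient inside the logarithm, as we do. The uniqueness clause is a small addition.

## 5 Comparison and Example

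In this section, we compare the two proofs and check the formula on a small case.

**Comparison** The proofs differ as follows.

| | Liu et al. (2025), Appendix B.4 | Appendix A below |
|---|---|---|
| Optimality | derivative set to zero | $\log t\le t-1$, which also gives uniqueness |
| Points with $D^*\in\{0,1\}$ | not discussed | covered by the same inequality |
| Divergence formula | seven successive equalities with inserted terms | three independent expansions of definitions |
| Constant | accumulated through $C_1$ and $C_2$ | one of the three expansions |
| Finiteness | not discussed | bounded functions on a finite measure space |

The boundary points arise naturally. For example, $D^*=1$ wherever a demonstration has confidence $0$, and the derivative does not vanish there. The normalization also matters. With respect to Lebesgue or counting measure, the same expansions could produce $\infty-\infty$.

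**Example** Take one state and two actions, with $p=(\frac12,\frac12)$, $r=(\frac34,\frac14)$ and $p_\theta=(1,0)$. Then $\eta=\frac12$ and $D^*\equiv\frac34$, so Eq. (1) gives $\frac32\log3-4\log2$. Eq. (3) gives the same value:

$$\tfrac32\log\tfrac43-\log\tfrac43-\tfrac14\log3+\big(\tfrac94\log3-5\log2\big)=\tfrac32\log3-4\log2.$$

## 6 Conclusion

The PN-GAIL divergence formula says that three masses can be merged in either order. With the sum of the agent and demonstration measures as reference, this observation and one elementary inequality prove the whole theorem.

## References

S. Asokan and C. S. Seelamantula. Teaching a GAN what not to learn. *NeurIPS*, 2020. arXiv:2010.15639.

J. Donahue, P. Krähenbühl, and T. Darrell. Adversarial feature learning. *ICLR*, 2017. arXiv:1605.09782.

I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. *NeurIPS*, 2014.

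J. Ho and S. Ermon. Generative adversarial imitation learning. *NeurIPS*, 2016.

M. S. Im and M. Khovanov. Entropy, cocycles, and their diagrammatics. arXiv:2409.08462, 2024.

J. Lin. Divergence measures based on the Shannon entropy. *IEEE Transactions on Information Theory*, 37(1):145–151, 1991.

Q. Liu, H. Fu, K. Tang, C. Chen, and D. Dong. PN-GAIL: Leveraging non-optimal information from imperfect demonstrations. *ICLR*, 2025.

C. E. Shannon. A mathematical theory of communication. *Bell System Technical Journal*, 27:379–423, 623–656, 1948.

Y. Wang, B. Du, and C. Xu. Unlabeled imperfect demonstrations in adversarial imitation learning. *AAAI*, 2023. arXiv:2302.06271.

Y.-H. Wu, N. Charoenphakdee, H. Bao, V. Tangkaratt, and M. Sugiyama. Imitation learning from imperfect demonstration. *ICML*, 2019. arXiv:1901.09387.

# Appendix

## A Derivations and Proofs

### A.1 Proof of Theorem 4.1

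**Theorem.** *The discriminator in Eq. (2) is the almost everywhere unique maximizer of Eq. (1), and the maximum equals Eq. (3).*

*Proof.* Replace $\nu$ by $\mu=(p+p_\theta)\nu$, which has total mass $2$, and divide every density by $p+p_\theta$, discarding the null set where this vanishes. No expectation or density ratio changes, and now $p+p_\theta=1$. Put $u=rp=\eta p_{\rm opt}$ and $v=(1-r)p=(1-\eta)p_{\rm non}$. Then

$$p=u+v,\qquad D^*=p_\theta+v=(2-\eta)p_1,\qquad u=1-D^*.$$

All integrals below are with respect to $\mu$. For $0\le f\le1$, let $h(f)=\int f\log f$. This is finite because $t\log t$ is bounded on $[0,1]$.

For $a,b\ge0$ we have $a\log b\le a\log a+b-a$, with equality exactly when $a=b$. This is $\log t\le t-1$ at $t=b/a$, and it is immediate if $ab=0$. Apply it to $(a,b)=(D^*,D)$ and to $(u,1-D)$. The linear terms cancel, so

$$V(\pi_\theta,D)=\int\big[D^*\log D+u\log(1-D)\big]\le h(D^*)+h(u),\tag{4}$$

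with equality exactly when $D=D^*$ almost everywhere.

Next, write out the three parts of Eq. (3) from their definitions, using $\int p=\int p_\theta=1$ and $\int v=1-\eta$:

$$
\begin{aligned}
2\,\mathrm{JSD}(p_\theta\|p)&=\int\big[p_\theta\log(2p_\theta)+p\log(2p)\big]&&=h(p_\theta)+h(p)+2\log2,\\
\mathrm{KL}(p_\theta\|p_1)+(1-\eta)\mathrm{KL}(p_{\rm non}\|p_1)&=\int\Big[p_\theta\log\frac{p_\theta}{D^*}+v\log\frac v{D^*}\Big]+c&&=h(p_\theta)+h(v)-h(D^*)+c,\\
C&=\int\Big[u\log\frac up+v\log\frac vp\Big]+c-2\log2&&=h(u)+h(v)-h(p)+c-2\log2.
\end{aligned}
$$

In the second and third lines, the last step holds pointwise because the two numerators add up to their common denominator. The first line minus the second plus the third is $h(D^*)+h(u)$, which is the maximum in Eq. (4). $\square$
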